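# Inductive Biases of Contrastive Learning at Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning can succeed even when the positive-pair graph has exponentially many spurious clusters. HaoChen and Ma (2023) explain this by limited capacity: the model cannot implement most of those clusters. We ask which such inductive biases survive at unlimited width, and we classify them for all architectures closed under affine changes of input and nonnegative pooling. The answer depends on one number, the least order $r$ at which derivatives along lines have a fixed sign. On the hypercube distribution with augmentation strength $\eta$, the architecture sees a spectral gap of $\Theta_r(\eta^{2\lfloor r/2\rfloor})$ in every dimension. If no such $r$ exists, it sees no gap. In particular, an architecture can fit arbitrary labels on the natural data, be universal after a linear head, and still provably ignore every spurious cluster. For convex encoders we compute the gap exactly and show that a single ReLU neuron attains it. We also prove a sharp hypercontractive inequality, determine the growth of the implementable spectrum, and extend the gap to other data distributions.

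## 1 Introduction

A leading account of contrastive learning views it as spectral clustering on the *positive-pair graph*, whose edges join two augmentations of the same datum (HaoChen et al., 2021). This account needs each semantic class to be well connected. Saunshi et al. (2022) point out that augmentations of different data may never overlap. The graph then has one component per datum, and any explanation of success must involve an inductive bias.

HaoChen and Ma (2023) provide such an explanation for nonlinear models. If the model has limited capacity, it can implement only a few of the components, and contrastive learning recovers those. They illustrate this on a hypercube distribution, where a one-layer ReLU network succeeds and the class of all functions can fail.

This picture suggests that the benefit of an architecture disappears as the network grows. We ask whether it must: **which inductive biases survive at unlimited width, and how strong are they?**

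We consider every architecture whose features can be composed with affine maps and pooled with nonnegative weights. Its *order* is the least $r$ such that the $r$-th derivatives of its features along lines all have one sign. Our main theorem shows that the bias survives exactly when the order is finite (Theorem 3.4). In that case, a union of exponentially many components looks like an expander to the architecture. Its spectral gap is independent of the dimension, depth and width, and scales as an even power of the augmentation strength.

Finite order is compatible with very high capacity. Every non-polynomial architecture of finite order fits arbitrary labels on the natural data and is a universal approximator after a linear head. Yet small contrastive loss forces small downstream error (Theorem 3.5). For two-layer networks with nonnegative output weights, this guarantee holds for ReLU, softplus and ELU, and it fails for GELU, SiLU and tanh.

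We then examine the graph that such an architecture sees. The class of all convex functions has exactly the same gap as one ReLU neuron (Theorem 4.1). To any architecture of finite order, the disconnected graph has the hypercontractivity of a noisy Boolean cube (Theorem 4.2). This determines, up to constants and over an exponential range, the quantity $\phi_m$ that HaoChen and Ma estimate experimentally, for their ReLU class and its convex extensions (Theorem 4.3). The gap also gives a width-independent guarantee from $O(\log d)$ positive pairs (Theorem 4.4).

Finally, we extend the gap to dependent spurious features, arbitrary bounded data with Gaussian augmentation, a shared scaling augmentation, and convolutional networks (Section 5).

## 2 Related works

The closest work is HaoChen and Ma (2023), whose setup we use. Their general theorems assume that nearly invariant implementable features are close to a small subspace. For their ReLU and convolutional examples, they verify this for exactly invariant features of a single layer, which gives no quantitative gap. Saunshi et al. (2022) and Cabannes et al. (2023) give quantitative guarantees for models that are linear in fixed features or a kernel. Parulekar et al. (2023) analyze InfoNCE under a bounded-expressivity assumption. Torralba and Weiss (2026) analyze a simple architecture on natural images, and Zaliaduonis et al. (2026) study how sampling conditions interact with inductive bias. Wang et al. (2024) constrain the sign of the outputs, whereas we constrain a derivative. We know of no earlier classification of the biases that survive unlimited width.

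Our proofs draw on several classical ideas. Higher-order convexity was developed by Popoviciu (1944), and input-convex networks are due to Amos et al. (2017). Lemma A.1 is a one-sided form of the smoothing and dilation argument of Leshno et al. (1993). Convex functions are known to satisfy dimension-free Poincaré inequalities on product measures with disconnected support (Ledoux, 1997; Adamczak and Strzelecki, 2019), and this motivated our work. Those inequalities bound variance by a gradient energy, while we need the smaller positive-pair energy, for convexity of every order. Our tensorization is in the spirit of that for maximal correlation (Witsenhausen, 1975) and its monotone variant (Etesami and Gohari, 2016). The passage from a two-point inequality to small-set expansion is standard (O'Donnell, 2014).

## 3 From limited capacity to the order of an architecture

A positive pair $(x,x^+)$ consists of two conditionally independent augmentations of a natural datum $\bar x$. For an encoder $f:\mathbb R^d\to\mathbb R^k$ and $\lambda>0$, the contrastive loss is
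$$\mathcal L_\lambda(f)=\mathbb E\|f(x)-f(x^+)\|_2^2+\lambda\,\|\mathbb E[f(x)f(x)^\top]-I\|_F^2 .$$
For a label function $y$ with one-hot encoding $e_y$, the downstream error is
$$\operatorname{Err}_y(f)=\min_W\mathbb E\|Wf(x)-e_{y(x)}\|_2^2 .$$

A *cluster* is a set $S$ of positive probability that positive pairs almost surely do not cross. The expansion quantity of HaoChen and Ma can be written as
$$Q_S(g)=\frac{\mathbb E_S\operatorname{Var}(g(x)\mid\bar x)}{\operatorname{Var}_S(g(x))},$$
where the subscript means conditioning on $S$. It is $\infty$ when the denominator vanishes. A small value means that $g$ splits $S$ while hardly changing across positive pairs.

Our running example is their hypercube distribution, which they take with $\eta=1/2$.

**Example 3.1.** Let $1\le s<d$, $n=d-s$ and $0<\eta\le 1/2$. The natural datum is uniform on $\{\pm1\}^d$. Augmentation multiplies the last $n$ coordinates by independent uniform variables in $[1-\eta,1]$. Downstream labels are arbitrary functions of $x_{1:s}$.

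Each cluster $S_c=\{x:x_{1:s}=c\}$ consists of $2^n$ disconnected components. We define the *implementable gap* of a class $\mathcal G$ of scalar features by
$$\beta(\mathcal G)=\inf_{g\in\mathcal G}\ \min_c\,Q_{S_c}(g).$$

At unlimited width, two networks can be placed side by side and pooled. We allow the pooling weights to be restricted in sign.

**Definition 3.2 (Wide architecture).** A *wide architecture* is a set $\mathcal G$ of continuous functions $\mathbb R^d\to\mathbb R$, not all constant, with two properties:

1. If $g\in\mathcal G$, then $x\mapsto g(Ax+b)$ is in $\mathcal G$ for all $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.
2. If $g,g'\in\mathcal G$, then $ag+a'g'+c\in\mathcal G$ for all $a,a'\ge0$ and $c\in\mathbb R$.

It is *polynomial* if its restrictions to lines are polynomials of uniformly bounded degree.

Examples include ordinary multilayer networks of unbounded width, input-convex networks, all convex functions, and the two-layer classes
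$$\mathcal G_\sigma=\Big\{c+\sum_j a_j\,\sigma(w_j^\top x+b_j):\ a_j\ge0\Big\}.$$

A function $u:\mathbb R\to\mathbb R$ is *$r$-convex* if its divided differences
$$u[t_0,\dots,t_r]=\sum_i\frac{u(t_i)}{\prod_{j\ne i}(t_i-t_j)}$$
are nonnegative at all distinct nodes. For smooth $u$ this means $u^{(r)}\ge0$. Ordinary convexity is the case $r=2$.

**Definition 3.3 (Order).** The *order* of $\mathcal G$ is the least $r\ge1$ such that the functions $t\mapsto g(b+tv)$, for $g\in\mathcal G$ and $b,v\in\mathbb R^d$, are all $r$-convex, or their negatives all are. It is $\infty$ if there is no such $r$.

**Theorem 3.4.** *Let $\mathcal G$ be a wide architecture of order $r$. Then $r\ge2$, and the following hold in Example 3.1.*

*(a) If $r<\infty$, there are constants $c_r,C_r>0$, depending only on $r$, such that*
$$c_r\,\eta^{2\lfloor r/2\rfloor}\le\beta(\mathcal G)\le C_r\,\eta^{2\lfloor r/2\rfloor}.$$

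*(b) If $r=\infty$, then $\mathcal G$ is dense in $C(K)$ for every compact $K\subset\mathbb R^d$, and $\beta(\mathcal G)=0$.*

To see the idea, take $r=2$. A convex function that is flat on an interval attains its minimum there, so it cannot be flat on two intervals at different heights. Averaging over the other coordinates preserves convexity, and this carries the obstruction to every dimension without loss.

The next theorem shows that capacity does not distinguish the two cases.

**Theorem 3.5.** *In Example 3.1, let $\mathcal G$ be a non-polynomial wide architecture of order $r$, and let $k=2^s$. Then:*

- *$\mathcal G$ interpolates arbitrary real values on the $2^d$ natural data;*
- *$\mathcal G-\mathcal G$ is dense in $C(K)$ for every compact $K$;*
- *some encoder in $\mathcal G^k$ has zero contrastive loss.*

*Moreover, the following dichotomy holds.*

*(a) If $r<\infty$, then every $f\in\mathcal G^k$ and every downstream task $y$ satisfy*
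$$\operatorname{Err}_y(f)\le\frac{\mathcal L_\lambda(f)}{\min\{\beta(\mathcal G),\lambda\}}.$$

*(b) If $r=\infty$, then encoders in $\mathcal G^k$ can have arbitrarily small loss and $\operatorname{Err}_y(f)\ge1/2$ for $y=\operatorname{sgn}(x_1)$.*

**Corollary 3.6.** *For a continuous non-polynomial activation $\sigma$, the class $\mathcal G_\sigma$ is in case (a) if and only if $\sigma$ or $-\sigma$ is $2\ell$-convex for some $\ell\ge1$. ReLU, softplus and ELU have order $2$. The activation $e^t-t^{2\ell-2}$ has order $2\ell$. GELU, SiLU and tanh have infinite order.*

**Comparison with HaoChen and Ma (2023).** A positive gap verifies their Assumption 4.3 for unit-norm features at every tolerance $\tilde\phi$, with $\epsilon=\tilde\phi/(2\beta)$. Their ReLU example establishes only $\tilde\phi=0$, while their finite-sample theorem requires $\tilde\phi>0$. Like that assumption, our gap concerns individual output coordinates. Their Assumption 3.3 also ranges over linear heads, and no universal class satisfies it on the clusters $S_c$. Individual coordinates suffice because the alignment term charges each one separately.

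## 4 The implementable spectrum

We stay with Example 3.1 and write $(t)_+=\max\{t,0\}$. Our first result says that depth and width leave the gap of a convex architecture unchanged.

**Theorem 4.1.** *Let $\mathcal H$ be any class of convex functions that contains all single neurons $(w^\top x+b)_+$. Then*
$$\frac1{\beta(\mathcal H)}=1+\frac6{\eta^2}\max_{0\le\theta\le1}\frac{\big(2-\eta-\eta(1-\theta)^2/2\big)^2}{1+4\theta^3-3\theta^4}\le\frac{25}{\eta^2},$$
*and one neuron reading one coordinate attains the gap.*

At $\eta=1/2$, the formula gives $\beta\approx0.0231$. Linear functions have gap $1/28\approx0.0357$, and unrestricted functions have gap $0$.

The gap also controls features that are rarely active.

**Theorem 4.2.** *Let $\mathcal G$ be a wide architecture of finite order, with $\beta=\beta(\mathcal G)$. For $g\in\mathcal G$, put $h(\bar x)=\mathbb E[g(x)\mid\bar x]$. Conditionally on any $S_c$,*
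$$\|h\|_q\le\|g\|_2\qquad\text{for }q=1+\frac1{1-\beta},$$
*and no larger $q$ works for all $g\in\mathcal G$. If $g$ is nonzero on at most a $\delta$ fraction of $S_c$, then*
$$\mathbb E_{S_c}[g(x)g(x^+)]\le\delta^{\beta/2}\,\mathbb E_{S_c}[g(x)^2].$$

This $q$ is exactly the exponent for a Boolean cube in which positive pairs resample each sign with probability $\beta$. In Example 3.1, the augmentation never changes a sign.

Following HaoChen and Ma, define
$$\phi_m(\mathcal H)=\inf\big\{\mathbb E\|f(x)-f(x^+)\|_2^2:\ f\in\mathcal H^m,\ \mathbb E[ff^\top]=I\big\}.$$
They use its growth as evidence that an architecture implements few clusters. For unrestricted functions, it vanishes for all $m\le2^d$.

**Theorem 4.3.** *(a) For every non-polynomial wide architecture $\mathcal G$ and every $m\le2^s+n$,*
$$\phi_m(\mathcal G)=2\beta(\mathcal G)\,(m-2^s)_+ .$$

*(b) Let $\mathcal H$ be any class of nonnegative convex functions that contains all single ReLU neurons. For $2\le m/2^s\le e^{n/66}$,*
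$$\frac{\phi_m(\mathcal H)}m=\Theta\Big(\min\Big\{1,\ \eta^2\log\frac m{2^s}\Big\}\Big),$$
*with absolute constants.*

Part (b) covers their one-layer ReLU class, as well as input-convex ReLU networks of any size that end in a ReLU.

### 4.1 A finite-sample guarantee

Estimating the loss from samples still requires some complexity control, and a norm bound is enough. Let $\mathcal N_B$ consist of the networks $\sum_j a_j(w_j^\top x+b_j)_+$, of any width, with $a_j\ge0$ and $\sum_j a_j(\|w_j\|_1+|b_j|)\le B$. The empirical loss replaces both expectations in $\mathcal L_\lambda$ by averages over $N$ independent positive pairs.

**Theorem 4.4.** *Let $k=2^s$ and $B\ge2s\cdot2^{s/2}$. With probability at least $1-\delta$, every $\hat f\in\mathcal N_B^k$ whose empirical loss is within $N^{-1/2}$ of the infimum satisfies, for all downstream tasks,*
$$\operatorname{Err}_y(\hat f)\lesssim\frac{(1+\lambda)k^2B^4}{\min\{\eta^2,\lambda\}}\sqrt{\frac{\log(2d/\delta)}N}.$$

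The sign constraint is what excludes spurious solutions. On the data, $\operatorname{sgn}(x_j)=(2x_j+1)_+-(2x_j-1)_+-1$, which is a signed network of norm $7$. When $n\ge k$, taking $k$ spurious signs gives an encoder with zero population loss that is independent of every label.

## 5 Instantiations beyond the hypercube

In this section, $\mathcal G$ is a wide architecture of finite order $r$. We put $\ell=\lfloor r/2\rfloor$ and
$$K_\ell=4(2\ell+1)^2(8\ell+16)^{2\ell}.$$
Each result concerns one cluster $S$, whose natural data are indexed by a latent variable $\bar z$. The matrix $A$ and the offset $b$ are arbitrary and may depend on $S$. If the data are partitioned into $k$ such clusters, Lemma A.5 converts the gap into the downstream bound of Theorem 3.5(a).

### 5.1 Dependent spurious features

**Theorem 5.1.** *Suppose $x=b+Az$ on $S$. Given $\bar z$, let the coordinates $z_j\in[-1,1]$ be independent, each with a density that depends only on $\bar z_j$ and is at most $1/\eta$. Suppose that all bounded $h$ satisfy*
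$$\operatorname{Var}h(\bar z)\le C_0\sum_j\mathbb E\operatorname{Var}(h(\bar z)\mid\bar z_{-j}).\tag{1}$$
*Then $Q_S(g)\ge\big(1+C_0K_\ell(2/\eta)^{2\ell}\big)^{-1}$ for every $g\in\mathcal G$.*

Condition (1) is a spectral gap for Glauber dynamics on the latent variables. It holds with $C_0=1$ for every product distribution (Efron and Stein, 1981).

### 5.2 Gaussian augmentation

With Gaussian noise, the natural data can have any bounded distribution.

**Theorem 5.2.** *Suppose $x=b+A(\bar z+\eta\xi)$ on $S$, where $\xi$ is an independent standard Gaussian vector and $\bar z$ lies in a set of Euclidean diameter $\rho$. Then $Q_S(g)\ge\big(1+K_\ell(2+\rho/\eta)^{2\ell}\big)^{-1}$ for every square-integrable $g\in\mathcal G$.*

For comparison, two natural data at distance $\rho$, with $A=I$, already make the unrestricted gap exponentially small in $\rho^2/\eta^2$.

### 5.3 A shared scaling

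In the original example of Saunshi et al. (2022), one random scalar multiplies all spurious coordinates. This is enough for convex encoders under any symmetric distribution.

**Theorem 5.3.** *Suppose $x=b+\tau\bar z$ on $S$, where $\bar z$ and $-\bar z$ have the same law, and $\tau$ is independent and uniform on $[1-\eta,1]$ with $0<\eta\le1$. Then $Q_S(g)\ge\eta^2/(24+\eta^2)$ for every square-integrable convex $g$.*

### 5.4 Convolutional networks

In the convolutional example of HaoChen and Ma, an informative patch occurs at a cyclic location. The other coordinates are signs, which augmentation scales independently by uniform variables in $[0,1]$.

**Corollary 5.4.** *Suppose these signs are independent and uniform given the patch and its location. Let $S$ contain all data with a given patch, at any location. Every cyclically shift-invariant $g\in\mathcal G$ satisfies $Q_S(g)\ge(1+4^\ell K_\ell)^{-1}$.*

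Their convolutional class is convex and shift-invariant, so its gap is at least an absolute constant.

## 6 Conclusion

The inductive biases that survive unlimited width are exactly the sign constraints on a derivative, and the order of that derivative fixes their strength. They allow a universal model to ignore exponentially many spurious clusters. Our downstream bounds take the representation dimension equal to the number of meaningful clusters, and we do not analyze optimization. Architectures of infinite order may still succeed through regularization or training dynamics. Our augmentations also move data along straight lines, and it would be interesting to find the analogue of the order for curved augmentations such as rotations.

## A Proofs for Section 3

Let $\mathcal C$ be the set of line restrictions $t\mapsto g(b+tv)$ with $g\in\mathcal G$, and let $\overline{\mathcal C}$ be its closure in $C[-1,1]$. By Definition 3.2, $u\in\mathcal C$ implies that $x\mapsto u(w^\top x+b')$ is in $\mathcal G$. Hence $\mathcal C$ is a convex cone that contains all constants and is closed under affine changes of variable.

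Reflection multiplies $r$-th divided differences by $(-1)^r$. If the order $r$ is odd, they therefore all vanish, and $\mathcal C$ consists of polynomials of degree at most $r-1$. This excludes $r=1$. It also shows that, for finite $r$ of either parity and $\ell=\lfloor r/2\rfloor$,
$$\text{for every }u\in\mathcal C,\text{ either }u\text{ or }-u\text{ is }2\ell\text{-convex}.\tag{2}$$

### A.1 Polynomials below the order

**Lemma A.1.** *Every polynomial of degree less than $r$ belongs to $\overline{\mathcal C}$.*

*Proof.* Suppose that such a polynomial $p$ does not. By Hahn–Banach, some finite signed measure $\nu$ on $[-1,1]$ satisfies $\int p\,d\nu<0$ and $\int u\,d\nu\ge0$ for all $u\in\mathcal C$. Let $j$ be the first index with $M_j=\int t^j\,d\nu\ne0$. Then $j\le\deg p$. Also $j\ge1$, because $\mathcal C$ contains constants of both signs.

Take $u\in\mathcal C$, and let $v=u*\psi$ for a smooth, compactly supported probability density $\psi$. Affine invariance, Fubini's theorem and Taylor expansion give, for every $b$ and as $a\downarrow0$,
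$$0\le\int v(b+at)\,d\nu(t)=\frac{a^jM_j}{j!}v^{(j)}(b)+O(a^{j+1}).$$
Thus $M_jv$ is $j$-convex. Letting $\psi$ concentrate at zero shows that $M_ju$ is $j$-convex. This holds for all $u\in\mathcal C$, contradicting $j<r$. ∎

### A.2 A one-dimensional inequality

**Lemma A.2.** *Let $T_-,T_+$ be nonempty finite subsets of an interval of length $L$, with $\max T_-<\min T_+$. Suppose the points of $T=T_-\cup T_+$ are at least $\delta$ apart. Put*
$$\omega_t=\prod_{t'\in T\setminus\{t\}}(t-t')^{-1},\qquad\Omega=\sum_{t\in T_+}\omega_t .$$
*Then $\Omega$ is nonzero with sign $(-1)^{|T_+|-1}$, and every $t\in T$ satisfies*
$$|\omega_t|\le(L/\delta)^{\max\{|T_-|,|T_+|\}-1}\,|\Omega|.$$

*Proof.* List $T_+$ as $t_1,\dots,t_q$ in any order. Fix $a\in T_-$, and set
$$F(t)=(t-a)^{-1},\qquad H(t)=\prod_{a'\in T_-\setminus\{a\}}(t-a')^{-1}.$$
The Leibniz rule for divided differences (de Boor, 2005) gives
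$$\Omega=(FH)[t_1,\dots,t_q]=\sum_{j=1}^qF[t_1,\dots,t_j]\,H[t_j,\dots,t_q].$$
To the right of $T_-$, we have $(-1)^iF^{(i)}\ge0$ and $(-1)^iH^{(i)}\ge0$ for all $i$. Every summand therefore vanishes or has sign $(-1)^{q-1}$. Keeping only the last one,
$$|\Omega|\ge H(t_q)\prod_{j=1}^q(t_j-a)^{-1}\ge L^{-(q-1)}F(t_q)H(t_q)\ge(\delta/L)^{q-1}|\omega_{t_q}|>0.$$
Since $t_q$ was arbitrary, this proves the bound on $T_+$. For $T_-$, reflect the line and use $\sum_{t\in T_-}\omega_t=-\Omega$. ∎

**Lemma A.3.** *Let $\nu,\nu'$ be probability measures on $\mathbb R$ with densities at most $1/\eta$. Suppose each gives mass at least $1/2$ to the same interval $J$ of length $L$. If $u$ is continuous, $2\ell$-convex, and square-integrable under both, then*
$$(\mathbb E_{\nu'}u-\mathbb E_\nu u)^2\le K_\ell\,(L/\eta)^{2\ell}\,(\operatorname{Var}_\nu u+\operatorname{Var}_{\nu'}u).$$

*Proof.* Put $\Delta=\mathbb E_{\nu'}u-\mathbb E_\nu u$ and $\varepsilon=2(\operatorname{Var}_\nu u+\operatorname{Var}_{\nu'}u)^{1/2}$. By Chebyshev's inequality, the set
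$$E=\{t\in J:|u(t)-\mathbb E_\nu u|\le\varepsilon\}$$
has $\nu$-mass at least $1/4$, and hence Lebesgue measure at least $\eta/4$. The same holds for the set $E'$ defined with $\nu'$.

Let $z,z'$ be Lebesgue medians of $E,E'$. By symmetry, assume $z\le z'$. With $\delta=\eta/(8\ell+16)$, both $E\cap(-\infty,z-\delta]$ and $E'\cap[z',\infty)$ have measure at least $(\ell+1)\delta$. Averaging over translates of $\delta\mathbb Z$ shows that each contains $\ell+1$ points at least $\delta$ apart.

Choose $T_-$ from the first group and $T_+$ from the second, with sizes $\ell$ and $\ell+1$ in either order. On $T$, the function $u$ is within $\varepsilon$ of $\mathbb E_\nu u+\Delta\mathbf 1_{T_+}$. Since $|T|=2\ell+1$ and $\sum_t\omega_t=0$, Lemma A.2 gives
$$0\le\sum_{t\in T}\omega_tu(t)\le\Delta\,\Omega+\varepsilon(2\ell+1)(L/\delta)^\ell|\Omega|.$$
The two choices of sizes give opposite signs of $\Omega$. Therefore $|\Delta|\le\varepsilon(2\ell+1)(L/\delta)^\ell$, and squaring proves the claim. ∎

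Now suppose that a scalar $z\in[-1,1]$ has conditional density at most $1/\eta$ given $\bar z$. Apply (2) and Lemma A.3 to the conditional laws at two independent copies of $\bar z$, and take expectations. For any law of $\bar z$ and any $u\in\mathcal C$, we get
$$\operatorname{Var}\mathbb E[u(z)\mid\bar z]\le K_\ell(2/\eta)^{2\ell}\,\mathbb E\operatorname{Var}(u(z)\mid\bar z).\tag{3}$$

### A.3 Tensorization and the gap

**Lemma A.4.** *Consider the setting of Theorem 5.1. Suppose that, for every $j$ and conditionally on $\bar z_{-j}$, all $u\in\mathcal C$ satisfy*
$$\operatorname{Var}\mathbb E[u(z_j)\mid\bar z]\le R\;\mathbb E\operatorname{Var}(u(z_j)\mid\bar z).$$
*Then $Q_S(g)\ge1/(1+C_0R)$ for all $g\in\mathcal G$.*

*Proof.* Write $G(z)=g(b+Az)$ and $h(\bar z)=\mathbb E[G\mid\bar z]$. For fixed $\bar z_{-j}$, define
$$u_j(t)=\mathbb E[G(z_{-j},t)\mid\bar z_{-j}].$$
This is an average of a compact family of line restrictions, so it lies in the closed convex set $\overline{\mathcal C}$. The hypothesis extends to $\overline{\mathcal C}$ by continuity.

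We have $u_j(z_j)=\mathbb E[G\mid\bar z,z_j]$ and $\mathbb E[u_j(z_j)\mid\bar z]=h(\bar z)$. Hence (1) gives
$$\operatorname{Var}h\le C_0R\;\mathbb E\sum_j\operatorname{Var}(u_j(z_j)\mid\bar z).$$
Given $\bar z$, the variable $u_j(z_j)-h$ is the orthogonal projection of $G-h$ onto the centered functions of $z_j$. These subspaces are mutually orthogonal by conditional independence. By Bessel's inequality, the sum is at most $\operatorname{Var}(G\mid\bar z)$. The claim follows from $\operatorname{Var}G=\operatorname{Var}h+\mathbb E\operatorname{Var}(G\mid\bar z)$. ∎

*Proof of Theorem 3.4.* (a) For univariate $u$, let $Q(u)$ be the value of $Q_{S_c}$ at $x\mapsto u(x_d)$. Put $\beta_1=\inf_{u\in\mathcal C}Q(u)$. Inequality (3) gives $\beta_1\ge(1+K_\ell(2/\eta)^{2\ell})^{-1}$.

For the upper bound, take $p(t)=\int_0^t(1-y^2)^{\ell-1}dy$, which has degree $2\ell-1<r$. On each interval $\pm[1-\eta,1]$, its oscillation is at most $\eta(2\eta)^{\ell-1}$. It is odd and increasing on $[-1,1]$, so $\operatorname{Var}p(x_d)\ge p(1/2)^2$ and $Q(p)<1$. By Lemma A.1 and the continuity of $Q$ at $p$,
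$$\beta_1\le Q(p)\le4^{\ell-1}\eta^{2\ell}/p(1/2)^2 .$$

Lemma A.4, with $C_0=1$ and $R=1/\beta_1-1$, gives $\beta(\mathcal G)\ge\beta_1$. The features $u(x_d)$ give the reverse inequality. Thus
$$\beta(\mathcal G)=\inf_{u\in\mathcal C}Q(u)<1,\tag{4}$$
and both bounds follow.

(b) Lemma A.1 and the Weierstrass theorem give $\overline{\mathcal C}=C[-1,1]$. After rescaling, every continuous ridge function on $K$ is therefore a uniform limit of members of $\mathcal G$. Sums of ridge functions are dense, by Stone–Weierstrass applied to the span of the functions $e^{w^\top x}$. Finally, $\operatorname{sgn}(x_d)$ is continuous on the support of the data and has $Q=0$. Approximating it shows that $\beta(\mathcal G)=0$, and that (4) holds in this case too. ∎

### A.4 Downstream error

**Lemma A.5.** *Let the clusters $S_1,\dots,S_k$ partition the data. Let $f$ be a square-integrable $k$-dimensional encoder with $Q_{S_c}(f_i)\ge\beta>0$ for all $c,i$. If $y$ is constant on each cluster, then $\operatorname{Err}_y(f)\le\mathcal L_\lambda(f)/\min\{\beta,\lambda\}$.*

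*Proof.* Let $P$ be the orthogonal projection in $L^2$ onto the functions constant on each cluster. Averaging the hypothesis over clusters gives
$$\mathbb E\|f(x)-f(x^+)\|_2^2\ge2\beta\sum_i\|(I-P)f_i\|_2^2.\tag{5}$$
Both sides of (5), the regularizer and the downstream error are invariant under rotations of the output. We may therefore assume $\mathbb E[ff^\top]=\operatorname{diag}(\mu_i)$.

Put $a_i=\|(I-P)f_i\|_2^2/\mu_i\in[0,1]$, with $a_i=1$ when $\mu_i=0$. Since $2\mu+(\mu-1)^2\ge1$,
$$\mathcal L_\lambda(f)\ge\sum_i\big(2\beta\mu_ia_i+\lambda(\mu_i-1)^2\big)\ge\min\{\beta,\lambda\}\sum_ia_i .$$
Let $\Pi$ project onto the span of the $f_i$. Since $P$ has rank $k$,
$$\sum_ia_i=k-\operatorname{tr}(\Pi P)=\|(I-\Pi)P\|_{\rm HS}^2 .$$
The class indicators of $y$ are orthogonal, have norm at most one, and lie in the range of $P$. The sum of their squared distances to the range of $\Pi$, which equals $\operatorname{Err}_y(f)$, is thus at most $\sum_ia_i$. ∎

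*Proof of Theorem 3.5.* The class $\mathcal G-\mathcal G$ is a wide architecture closed under negation. If it had finite order, its divided differences of that order would all vanish, and $\mathcal G$ would be polynomial. It is therefore dense by Theorem 3.4(b).

For $g\in\mathcal G$, the sum $\sum_{\epsilon\in\{\pm1\}^d}g(\epsilon\odot x)$ is constant on $\{\pm1\}^d$. Isolating the term $\epsilon=(1,\dots,1)$ shows that $-g$ agrees there with a member of $\mathcal G$. So $\mathcal G$ and $\mathcal G-\mathcal G$ have the same restriction to $\{\pm1\}^d$. This restriction is a dense linear subspace of $\mathbb R^{2^d}$, hence the whole space.

Choose $g_c\in\mathcal G$ equal to $2^{s/2}\mathbf 1[x_{1:s}=c]$ on $\{\pm1\}^d$. The encoder with coordinates $g_c(x_{1:s},1,\dots,1)$ has zero loss. Part (a) is Lemma A.5.

For (b), let $\chi(x)=(x_2,\dots,x_s,\operatorname{sgn}x_d)\in\{\pm1\}^s$. The encoder $2^{s/2}e_{\chi(x)}$ has zero loss and is continuous on the image of the data support under $x\mapsto(0,x_{2:d})$. Approximate it uniformly there by members of $\mathcal G^k$, and compose with this projection. The losses tend to zero. Each approximant is independent of $x_1$, so its error is at least the total variance of $e_{\operatorname{sgn}(x_1)}$, which is $1/2$. ∎

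*Proof of Corollary 3.6.* Convexity of even order is preserved by affine changes of variable and by nonnegative combinations. Together with (2), this proves the criterion. ReLU, softplus and ELU are convex. For $e^t-t^{2\ell-2}$, the derivative of order $2\ell$ is positive, and those of orders $2,4,\dots,2\ell-2$ change sign.

GELU, SiLU and tanh are neither convex nor concave. For $\ell\ge2$, their derivative of order $2\ell-1$ tends to zero at both infinities without vanishing identically, so it is not monotone. ∎

## B Proofs for Section 4

Put $a=1-\eta$. Let $\mathbb E_\pm$ and $V_\pm$ denote mean and variance under the uniform law on $\pm[a,1]$. With $\Delta(u)=\mathbb E_+u-\mathbb E_-u$,
$$Q(u)=\frac{V_+(u)+V_-(u)}{V_+(u)+V_-(u)+\Delta(u)^2/2}.\tag{6}$$

**Lemma B.1.** *Let $u:\mathbb R\to\mathbb R$ be convex, and let $p$ be its least-squares affine fit on $[a,1]$. Then $\mathbb E_+p=\mathbb E_+u$, $V_+(p)\le V_+(u)$, and $u\ge p$ on $(-\infty,a]$.*

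*Proof.* The first two claims are properties of orthogonal projection. The residual $w=u-p$ has at least two zeros in $[a,1]$. Otherwise $w$, or $(t-t_0)w(t)$ with $t_0$ its only zero, would have one strict sign almost everywhere, contradicting orthogonality. A convex function is nonnegative outside the interval between two of its zeros. ∎

*Proof of Theorem 4.1.* Apply (4) to the architecture of all convex functions. It suffices to minimize $Q$ over univariate convex $u$ and to show that a neuron attains the minimum. If $\Delta(u)=0$, then $Q(u)\ge1$. After reflection, we may therefore assume $\Delta(u)>0$.

Let $p$ be as in Lemma B.1. Its slope is positive, since $\mathbb E_+p=\mathbb E_+u>\mathbb E_-u\ge\mathbb E_-p$. By continuity, there is $\kappa\ge p(-1)$ such that $v=\max\{p,\kappa\}$ has $\mathbb E_-v=\mathbb E_-u$. On the left interval, $u\ge p$ implies $(v-\kappa)^2\le(u-\kappa)^2$. The means agree, so $V_-(v)\le V_-(u)$.

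If $\kappa>p(-a)$, lower it to $p(-a)$. This keeps $V_-(v)=0$ and decreases $\mathbb E_-v$. In either case, $v=p$ on the right interval. We obtain $V_\pm(v)\le V_\pm(u)$ and $\Delta(v)\ge\Delta(u)$, so $Q(v)\le Q(u)$.

Up to scale and an additive constant, $v(t)=(t+a+\eta\theta)_+$ for some $\theta\in[0,1]$. For this function,
$$\Delta=2-\eta-\frac{\eta(1-\theta)^2}2,\qquad V_+=\frac{\eta^2}{12},\qquad V_-=\eta^2\Big(\frac{\theta^3}3-\frac{\theta^4}4\Big).$$
Substituting into (6) gives the formula. The fraction being maximized is at most $4$, which gives the stated bound. ∎

*Proof of Theorem 4.2.* Bonami's (1970) inequality states that $\|\alpha+\gamma\epsilon\|_q^2\le\alpha^2+(q-1)\gamma^2$ for a uniform sign $\epsilon$ and $q\ge2$. In one dimension, it follows that every $u\in\overline{\mathcal C}$ satisfies
$$\|\mathbb E[u\mid\bar z]\|_q^2\le(\mathbb Eu)^2+(q-1)(1-\beta)\operatorname{Var}u=\|u\|_2^2 .$$

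We induct on the number $n$ of spurious coordinates, for all functions of the form $G(z)=g(b+Az)$. Write $z=(z',z_n)$ and $U(\bar z',t)=\mathbb E[G(z',t)\mid\bar z']$. As in Lemma A.4, $U(\bar z',\cdot)\in\overline{\mathcal C}$. The one-dimensional bound, Minkowski's integral inequality and the induction hypothesis give, in turn,
$$\|h\|_q\le\big\|\|U\|_{L^2(z_n)}\big\|_{L^q(\bar z')}\le\big\|\|U\|_{L^q(\bar z')}\big\|_{L^2(z_n)}\le\|G\|_2 .$$

Suppose an exponent $q'$ works. Apply it to $1+\varepsilon(u(x_d)-\mathbb Eu)$ for $u\in\mathcal C$, and expand to second order as $\varepsilon\downarrow0$. This gives $(q'-1)(1-Q(u))\le1$, so $q'\le q$ by (4).

Finally, $\frac12=\frac\beta2+\frac{1-\beta/2}q$ and $\|h\|_1\le\|g\|_1\le\sqrt\delta\,\|g\|_2$. Hölder's inequality gives
$$\mathbb E_{S_c}[g(x)g(x^+)]=\|h\|_2^2\le\|h\|_1^\beta\,\|h\|_q^{2-\beta}\le\delta^{\beta/2}\|g\|_2^2 .\qquad∎$$

*Proof of Theorem 4.3.* (a) For orthonormal features, $\sum_i\|Pf_i\|_2^2\le2^s$, so (5) gives the lower bound. For the upper bound, take up to $2^s$ coordinates of the zero-loss encoder constructed for Theorem 3.5. Add centered, normalized copies of $u(x_j)$ on distinct spurious coordinates. All these features are orthonormal, and each added one costs $2Q(u)$. Now use (4).

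(b) Put $M=m/2^s$ and $\beta=\beta(\mathcal H)\ge\eta^2/25$. By Theorem 4.1, $\beta$ is also the gap of the class of all convex functions.

*Lower bound.* Orthogonal nonnegative features are nonzero on almost disjoint sets. Thus $\delta_{ic}=\Pr(f_i\ne0\mid S_c)$ satisfies $\sum_{i,c}\delta_{ic}\le2^s$. Theorem 4.2 and Jensen's inequality give
$$\frac1m\sum_i\mathbb E[f_i(x)f_i(x^+)]\le\frac1m\sum_i\Big(\sum_c\delta_{ic}\Big)^{\beta/2}\le M^{-\beta/2}.$$
Therefore $\phi_m/m\ge2(1-M^{-\beta/2})\gtrsim\min\{1,\eta^2\log M\}$.

*Upper bound.* Let $D=12\lceil2\ln\lceil M\rceil\rceil\le66\ln M\le n$, and let $z$ consist of $D$ spurious coordinates. By Hoeffding's inequality and greedy packing, there are at least $e^{D/18}\ge\lceil M\rceil$ words $w\in\{\pm1\}^D$ at mutual Hamming distance at least $D/3$. Distinct words satisfy $\|w+w'\|_1\le4D/3$, so the events $\{w^\top z>2D/3\}$ are disjoint.

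The tail $\pi(b)=\Pr(w^\top z>b)$ does not depend on $w$. When the signs of $z$ equal $w$, the variable $w^\top z$ is continuous and symmetric about $(1-\eta/2)D\ge3D/4$. Hence $\pi(3D/4)\ge2^{-D-1}$. Among the $D/12$ unit steps from $2D/3$ to $3D/4$, some step therefore has $\pi(b+1)\ge2^{-13}\pi(b)$.

For this $b$, put $g_w=(w^\top z-b)_+$. The Poincaré inequality on a cube of side $\eta$ gives
$$\mathbb E\operatorname{Var}(g_w\mid\bar x)\le\eta^2\,\mathbb E\|\nabla g_w\|_2^2=\eta^2D\,\pi(b)\le2^{13}\eta^2D\;\mathbb Eg_w^2 .$$
The left side is also at most $\mathbb Eg_w^2$.

For $c\in\{\pm1\}^s$, the single neuron $\big(w^\top z-b-D(s-c^\top x_{1:s})\big)_+$ equals $g_w$ on $S_c$ and vanishes on the rest of the data. There are at least $m$ such neurons, and they are active on disjoint sets. Normalizing $m$ of them gives $\phi_m/m\le2\min\{1,2^{13}\eta^2D\}$. ∎

*Proof of Theorem 4.4.* The encoder with coordinates $2^{s/2}(c^\top x_{1:s}-s+1)_+$ lies in $\mathcal N_B^k$ and has zero loss.

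The class $\mathcal N_B$ lies in $B$ times the convex hull of the neurons with $\|w\|_1+|b|\le1$. On $[-1,1]^d$ it is bounded by $B$. By contraction and the bound for $\ell_1$-constrained linear functions, its Rademacher complexity is $O(B\sqrt{\log(2d)/N})$.

Apply polarization, contraction and the Rademacher uniform deviation bound (Bartlett and Mendelson, 2002). With probability $1-\delta$, the empirical means of all products $g(x)g'(x)$, $g(x)g'(x^+)$ and $g(x^+)g'(x^+)$, for $g,g'\in\mathcal N_B$, are within
$$\varepsilon=O\big(B^2\sqrt{\log(2d/\delta)/N}\big)$$
of their expectations. The empirical and population losses then differ uniformly by at most $4k\varepsilon+2\lambda k^2(B^2+1)\varepsilon$. So $\mathcal L_\lambda(\hat f)$ is at most twice this quantity plus $N^{-1/2}$. Theorem 4.1 and Lemma A.5 complete the proof. ∎

## C Proofs for Section 5

*Proof of Theorem 5.1.* Inequality (3) holds for every law of $\bar z_j$, including its conditional law given $\bar z_{-j}$. Apply Lemma A.4 with $R=K_\ell(2/\eta)^{2\ell}$. ∎

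*Proof of Theorem 5.2.* Put $G(z)=g(b+Az)$. Let $h(\bar z)$ and $V(\bar z)$ be the mean and variance of $G(\bar z+\eta\xi)$, which are finite for almost every $\bar z$.

Fix two such points, with $\bar z'-\bar z=De$ for a unit vector $e$ and $0<D\le\rho$. Let $\xi^\perp$ be a standard Gaussian vector in $e^\perp$, and set
$$u(t)=G(\bar z+\eta\xi^\perp+te)\in\mathcal C .$$
Drawing $t$ from $\nu=N(0,\eta^2)$ produces an augmentation of $\bar z$. Drawing it from $\nu'=N(D,\eta^2)$ produces one of $\bar z'$.

For almost every $\xi^\perp$, (2) and Lemma A.3 apply with $J=[-\eta,\rho+\eta]$. Average over $\xi^\perp$, using Jensen's inequality on the left and the law of total variance on the right. This gives
$$(h(\bar z)-h(\bar z'))^2\le K_\ell(2+\rho/\eta)^{2\ell}\,(V(\bar z)+V(\bar z')).$$
Averaging over independent $\bar z,\bar z'$ yields $\operatorname{Var}h\le K_\ell(2+\rho/\eta)^{2\ell}\,\mathbb EV$, which is the claim. ∎

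*Proof of Theorem 5.3.* Fix $\bar z$, and put $u(t)=g(b+t\bar z)$ and $y_\pm=\mathbb E_\pm u-g(b)$. Convexity gives $y_++y_-\ge0$, so $|y_+|\le\max\{y_+,y_-\}$.

The affine fit $p$ of Lemma B.1 satisfies $p(0)\le g(b)$, and its slope has absolute value at most $\sqrt{12V_+(u)}/\eta$. Hence $y_+\le\sqrt{12V_+(u)}/\eta$. Reflection gives the corresponding bound on $y_-$, so
$$y_+^2\le12\eta^{-2}\,(V_+(u)+V_-(u)).$$
The value $g(b)$ does not depend on $\bar z$. Taking expectations and using the symmetry of $\bar z$,
$$\operatorname{Var}\mathbb E[g\mid\bar z]\le\mathbb Ey_+^2\le24\eta^{-2}\,\mathbb E\operatorname{Var}(g\mid\bar z).\qquad∎$$

*Proof of Corollary 5.4.* Conditionally on the location, Theorem 5.1 applies with $C_0=1$ and $\eta=1$. By shift invariance, the conditional mean of $g$ is the same at every location. Thus $\operatorname{Var}_Sg$ is the average of the variances at fixed locations, and averaging the conditional inequalities proves the claim. ∎
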